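\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Htwo}{\mathbb H^2}
\newcommand{\Stwo}{\mathbb S^2}
\newcommand{\U}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{A Nested-Set Proof of Minimum-Norm Selection\\ for Constrained Mean-Variance Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the vanishing-regularization theorem of Zhang and Li for continuous-time mean-variance portfolio selection. The market coefficients are bounded and random, the volatility may degenerate, and the admissible controls form a nonempty closed convex subset of $\Htwo$. If this set is bounded, or if an optimal portfolio exists, the Tikhonov-regularized portfolios converge strongly to the optimal portfolio of least norm. The proof rescales the penalized costs so that their sublevel sets at one fixed height are nested. The parallelogram law shows that the diameters tend to zero, and Cantor's intersection theorem gives the existence of the limit, its optimality, its minimal norm and the convergence at once. No weak topology, optimality condition or estimate between two regularized solutions enters this argument.

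For a Brownian filtration and pointwise convex constraints, such as predictable boxes, we also obtain the projection formula for the regularized portfolio and the unique solvability of the associated forward-backward system, without a continuation argument.
\end{abstract}

\tableofcontents

\medskip
\noindent\textbf{AMS subject classifications:} 93E20, 91G10, 60H10, 47J06.

\noindent\textbf{Keywords:} Mean-variance portfolio selection; Tikhonov regularization; minimum-norm solution; Cantor's intersection theorem; forward-backward stochastic differential equation.

\section{Introduction}

The mean-variance criterion of Markowitz \cite{Mar} judges a portfolio by the first two moments of the wealth it produces. In continuous time, Zhou and Li \cite{ZhouLi} solved the resulting problem by stochastic linear-quadratic (LQ) methods. Random coefficients were treated by Lim and Zhou \cite{LimZhou}, a ban on short selling by Li, Zhou and Lim \cite{LZL}, and cone constraints with random coefficients by Hu and Zhou \cite{HuZhou}. The portfolio results in these papers assume a non-degenerate volatility.

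Without that assumption, different portfolios can produce the same wealth, and the optimizer need not be unique. Zhang and Li \cite{ZL} break the tie by adding $\frac\eps2\|u\|^2$ to the mean-variance cost $J(u)$. Their main theorem says that the penalized minimizer $u^\eps$ converges strongly, as $\eps\downarrow0$, to the optimizer $u^\dagger$ of least norm. It is stated for bounded boxes in \cite[Theorem 4.7]{ZL}, and for closed convex control sets on which an optimizer exists in \cite[Theorem 4.14]{ZL}. Separately, they solve the projected forward-backward stochastic differential equation (FBSDE) for $u^\eps$ by a nine-step continuation argument \cite[Theorem 4.5]{ZL}; see Hu, Huang and Li \cite{HHL} for related systems.

The Hilbert-space principle behind the limit is classical, and we know of two types of proof. The first extracts weak cluster points, identifies them by weak lower semicontinuity, and upgrades weak convergence to strong convergence. It is associated with Browder \cite{Bro}, and it is used in \cite{ZL} and, for degenerate stochastic LQ problems, by Zhang, Yang and Meng \cite{ZYM}. The second is more elementary. It goes back to Minty \cite{Min} and Halpern \cite{Hal}; see also Crandall and Pazy \cite{CP}, Jost's theorem in spaces of nonpositive curvature \cite[Theorem 3.1.1]{Jost}, and the unified account of Sipo\c s \cite[Section 5]{Sip}. Once the minimizers have been constructed, one plays two of them against each other to get
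\begin{equation}\label{eq:minty}
\|u^\eps-u^\delta\|^2\le\|u^\delta\|^2-\|u^\eps\|^2\qquad(0<\delta<\eps).
\end{equation}
One deduces that the path is Cauchy, passes to the limit to show that the limit is optimal, and passes to the limit again to show that its norm is least. This is the simplest earlier proof known to us.

Our proof replaces these stages by one observation. With $J^*$ the infimum of $J$ over the admissible set, put
\[
F_\eps(u)=\|u\|^2+\frac2\eps\bigl(J(u)-J^*\bigr),\qquad \mu=\sup_{\eps>0}\,\inf F_\eps .
\]
As $\eps\downarrow0$, the closed sets $\{F_\eps\le\mu\}$ decrease and their diameters tend to zero. Each contains its own $u^\eps$, and their intersection consists of the optimizers of least norm. This has three advantages.

\begin{itemize}
\item First, one inequality does all the work. The midpoint estimate which proves that $u^\eps$ exists also proves that it converges. Neither \eqref{eq:minty} nor weak compactness is needed.
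\item Second, the limit needs no separate identification. Its optimality and minimal norm are read off from the intersection. The same step proves that an optimizer exists when the control set is bounded, so the bounded and unbounded theorems have a single proof.
\item Third, for a Brownian filtration and pointwise constraints, the remaining assertions follow from an exact quadratic expansion of $J$. In particular, the solutions of the regularized FBSDE are exactly the minimizers of the penalized cost, so no continuation is required.
\end{itemize}

The ingredients are not new. The midpoint estimate is the one in the usual proof of the projection theorem \cite[Chapter 5]{Bre}, and Jost \cite{Jost} also argues with midpoints and completeness. Describing well-posed minimization by the diameters of sublevel sets is due to Furi and Vignoli \cite{FV}. The rescaling $F_\eps$ appears in Attouch's work on viscosity selection \cite{Att}. The duality computation of Section~\ref{sec:market} is standard, and a version for cones of our projection test is in Li, Li, Li and Luo \cite[Proposition 3.3]{LLLL}. What we contribute is the choice of the common height $\mu$, which reduces the selection theorem to Cantor's theorem. We have not seen this arrangement elsewhere.

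Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:market} describes the market and derives the optimality conditions. Section~\ref{sec:reg} contains the main theorem; its convergence assertion uses only Lemmas~\ref{lem:cost}, \ref{lem:diam} and \ref{lem:cantor}. Section~\ref{sec:example} treats two redundant assets, and Section~\ref{sec:conclusion} concludes. The appendix proves two elementary facts. No result of \cite{ZL} is used, and its HJB and numerical analysis is not revisited.

\section{Preliminaries and notation}\label{sec:prelim}

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ that satisfies the usual conditions and carries a $d$-dimensional Brownian motion $W$. We use the following notation.

\begin{itemize}
\item $\Htwo(\R^k)$ is the Hilbert space of square-integrable predictable $\R^k$-valued processes, with $(u,v)=\E\int_0^T\langle u_t,v_t\rangle\,dt$ and norm $\|\cdot\|$. The abbreviation ``a.e.''\ refers to $dt\otimes d\mathbb P$.
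\item $\Stwo$ is the space of continuous adapted real processes $X$ with $\E\sup_t|X_t|^2<\infty$.
\item $\Proj_K(a)$ is the point of a nonempty closed convex set $K$ nearest to $a$.
\end{itemize}

From stochastic calculus we use It\^o's formula, It\^o's isometry and Doob's $L^2$ inequality. We also use the representation theorem: in the augmented Brownian filtration, every square-integrable martingale has the form $M_t=M_0+\int_0^t\zeta_s^\top dW_s$ for a unique $\zeta\in\Htwo(\R^d)$; see \cite{KS}.

\section{Market, admissible portfolios, and optimality}\label{sec:market}

There are $m$ risky assets. The interest rate $r$, the excess returns $B$ and the volatility $\sigma$ take values in $\R$, $\R^m$ and $\R^{m\times d}$. A portfolio $u\in\Htwo(\R^m)$ generates the wealth
\begin{equation}\label{eq:wealth}
dX^u_t=(r_tX^u_t+B_t^\top u_t)\,dt+u_t^\top\sigma_t\,dW_t,\qquad X^u_0=x_0\in\R .
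\end{equation}
For fixed $\lambda>0$ and for $\eps\ge0$, set
\[
J(u)=\frac\lambda2\Var(X^u_T)-\E X^u_T,\qquad J_\eps(u)=J(u)+\frac\eps2\|u\|^2 .
\]
The first assumption below is in force throughout. The other two are needed only for statements involving adjoint processes.

\begin{enumerate}
\item[\textbf{(H1)}] The processes $r,B,\sigma$ are bounded and predictable. The admissible set $\U\subset\Htwo(\R^m)$ is nonempty, closed and convex.
\item[\textbf{(H2)}] The filtration is the augmented filtration of $W$.
\item[\textbf{(H3)}] $\U=\{u\in\Htwo(\R^m):u_t\in K_t\text{ a.e.}\}$, where each $K_t(\omega)\subset\R^m$ is nonempty, closed and convex, and $\Proj_{K_t}(a_t)$ is predictable whenever $a$ is.
\end{enumerate}
We write $J^*=\inf_\U J$ and $S=\{u\in\U:J(u)=J^*\}$.

\begin{remark}\label{rem:assumptions}
Condition (H1) is assumption (A2) of \cite{ZL}, and (H2) is the convention adopted there for adjoint equations. Measurable adapted data agree a.e.\ with predictable data, so nothing is lost by asking for predictability.

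Assumption (A1) of \cite{ZL} takes a box $K_t=[\ell_t,h_t]$ with uniformly bounded endpoints $\ell\le h$. Then $\Proj_{K_t}(a)=\ell_t\vee(a\wedge h_t)$ coordinatewise, so (H3) holds. The set $\U$ contains $\ell$ and is convex and bounded. It is closed because it is the fixed-point set of this clipping map, which is $1$-Lipschitz on $\Htwo(\R^m)$. A fixed nonempty closed convex set, such as $K_t=\R^m_+$, also satisfies (H3).
\end{remark}

\begin{lemma}\label{lem:cost}
Under \textup{(H1)}, $X^u\in\Stwo$ and $X_T^u=X_T^0+\cL u$ for a bounded linear map $\cL:\Htwo(\R^m)\to L^2(\mathcal F_T)$. The cost $J$ is continuous and convex, and
\begin{equation}\label{eq:lower}
J(u)\ge-|\E X_T^0|-\|\cL\|\,\|u\| .
\end{equation}
\end{lemma}

\begin{proof}
The process $D_t=\exp(-\int_0^tr_s\,ds)$ and its reciprocal are bounded. By the product rule, \eqref{eq:wealth} is equivalent to
\begin{equation}\label{eq:explicit}
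D_tX^u_t=x_0+\int_0^tD_sB_s^\top u_s\,ds+\int_0^tD_su_s^\top\sigma_s\,dW_s .
\end{equation}
Cauchy--Schwarz, It\^o's isometry and Doob's inequality give the first sentence. The variance is the square of a continuous seminorm on $L^2$, so it is continuous, convex and nonnegative. The claims about $J$ follow.
\end{proof}

\subsection{First variation and duality}

\begin{lemma}\label{lem:gradient}
Assume \textup{(H1)} and \textup{(H2)}, and let $u\in\Htwo(\R^m)$. The equation
\begin{equation}\label{eq:adjoint}
dY_t=-r_tY_t\,dt+Z_t^\top dW_t,\qquad Y_T=\lambda(X^u_T-\E X^u_T)-1,
\end{equation}
has a unique solution $(Y^u,Z^u)\in\Stwo\times\Htwo(\R^d)$. With $G^u=BY^u+\sigma Z^u\in\Htwo(\R^m)$,
\begin{equation}\label{eq:expansion}
J(u+q)=J(u)+(G^u,q)+\frac\lambda2\Var(\cL q)\qquad\text{for all }q\in\Htwo(\R^m).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be the terminal value in \eqref{eq:adjoint}. In the variables $M=Y/D$ and $\zeta=Z/D$, the equation reads $dM_t=\zeta_t^\top dW_t$, $M_T=\xi/D_T$. Its unique solution is $M_t=\E[\xi/D_T\mid\mathcal F_t]$, with $\zeta$ given by the representation theorem.

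Expanding the variance gives \eqref{eq:expansion} with $\E[\xi\,\cL q]$ in place of $(G^u,q)$. By \eqref{eq:explicit},
\begin{align*}
\E[\xi\,\cL q]
&=\E\Bigl[M_T\int_0^TD_tB_t^\top q_t\,dt\Bigr]+\E\Bigl[M_T\int_0^TD_tq_t^\top\sigma_t\,dW_t\Bigr]\\
&=\E\int_0^TD_t\,q_t^\top(B_tM_t+\sigma_t\zeta_t)\,dt=(G^u,q).
\end{align*}
Here we conditioned on $\mathcal F_t$ in the first term and used It\^o's isometry in the second.
\end{proof}

\subsection{Maximum principle and the projection formula}

\begin{proposition}\label{prop:mp}
Assume \textup{(H1)} and \textup{(H2)}. Let $\eps\ge0$, $u\in\U$ and $g=G^u+\eps u$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $u$ minimizes $J_\eps$ over $\U$;
\item[\rm(ii)] $(g,v-u)\ge0$ for all $v\in\U$.
\end{enumerate}
Under \textup{(H3)}, and for any fixed $\tau>0$, they are also equivalent to each of:
\begin{enumerate}
\item[\rm(iii)] $u_t=\Proj_{K_t}(u_t-\tau g_t)$ a.e.;
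\item[\rm(iv)] a.e., $\langle g_t,k-u_t\rangle\ge0$ for all $k\in K_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:expansion}, $J_\eps(u+q)=J_\eps(u)+(g,q)+\frac\lambda2\Var(\cL q)+\frac\eps2\|q\|^2$. Hence (i) and (ii) are equivalent by Lemma~\ref{lem:first}.

Assume (ii) and put $p_t=\Proj_{K_t}(u_t-\tau g_t)$. The projection inequality \eqref{eq:proj}, tested at $u_t$, gives
\[
|p_t-u_t|^2\le-\tau\langle g_t,p_t-u_t\rangle .
\]
Thus $|p-u|\le\tau|g|$, so $p\in\U$. Integrating and using (ii) with $v=p$ gives $p=u$, which is (iii). Next, (iii) is equivalent to (iv) by \eqref{eq:proj}. Finally, (iv) implies (ii) by integration.
\end{proof}

\section{Regularization and the reduced FBSDE}\label{sec:reg}

The following estimate will be used twice: once to construct $u^\eps$ and once to prove its convergence.

\begin{lemma}\label{lem:diam}
Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $F=\|\cdot\|^2+f$, where $f:C\to\R$ is continuous and convex, and suppose that $\inf F>-\infty$. For $c\ge\inf F$, the set $\{u\in C:F(u)\le c\}$ is closed and
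\begin{equation}\label{eq:diam}
\diam\{F\le c\}\le2\sqrt{c-\inf F}.
\end{equation}
In particular, $F$ has exactly one minimizer.
\end{lemma}

\begin{proof}
Closedness follows from continuity. If $F(u)\le c$ and $F(v)\le c$, the parallelogram law and the convexity of $f$ give
\[
\inf F\le F\Bigl(\frac{u+v}2\Bigr)\le c-\frac14\|u-v\|^2,
\]
which is \eqref{eq:diam}. By Cantor's theorem (Lemma~\ref{lem:cantor}), the nonempty sets $\{F\le\inf F+\delta\}$, $\delta>0$, have exactly one common point.
\end{proof}

\begin{proposition}\label{prop:fbsde}
Assume \textup{(H1)} and let $\eps>0$. Then $J_\eps$ has a unique minimizer $u^\eps$ over $\U$. If \textup{(H2)} and \textup{(H3)} also hold, the system
\begin{equation}\label{eq:fbsde}
\begin{cases}
dX_t=(r_tX_t+B_t^\top u_t)\,dt+u_t^\top\sigma_t\,dW_t, & X_0=x_0,\\
dY_t=-r_tY_t\,dt+Z_t^\top dW_t, & Y_T=\lambda(X_T-\E X_T)-1,\\
u_t=\Proj_{K_t}\bigl[-\eps^{-1}(B_tY_t+\sigma_tZ_t)\bigr]
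\end{cases}
\end{equation}
has a unique solution $(X,Y,Z)\in\Stwo\times\Stwo\times\Htwo(\R^d)$, and its control is $u^\eps$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:diam} to $\frac2\eps J_\eps=\|\cdot\|^2+\frac2\eps J$, which is bounded below by \eqref{eq:lower}. This gives $u^\eps$.

With $\tau=1/\eps$, condition (iii) of Proposition~\ref{prop:mp} is the last line of \eqref{eq:fbsde}. So $u^\eps$, with its wealth and adjoint pair, solves the system. Conversely, take any solution and fix $w\in\U$. By \eqref{eq:closer}, $|u-w|\le|w+\eps^{-1}(BY+\sigma Z)|$, so $u\in\U$. Then $(X,Y,Z)=(X^u,Y^u,Z^u)$, and Proposition~\ref{prop:mp} gives $u=u^\eps$.
\end{proof}

\subsection{Bounded and unbounded control sets}

By Remark~\ref{rem:assumptions}, the next theorem contains Theorems 4.7 and 4.14 of \cite{ZL}.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)}, and suppose that $\U$ is bounded or that $S\ne\varnothing$. Then $S$ is nonempty, closed and convex, and it has a unique element $u^\dagger=\Proj_S(0)$ of least norm. The unique minimizers $u^\eps$ of $J_\eps$ over $\U$ satisfy
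\[
\|u^\eps-u^\dagger\|\to0,\qquad 0\le J(u^\eps)-J^*=o(\eps)\qquad\text{as }\eps\downarrow0 .
\]
Moreover:
\begin{enumerate}
\item[\rm(a)] $\|u^\eps\|\le\|v\|$ for all $v\in S$ and $\eps>0$;
\item[\rm(b)] $u^\dagger$ is the only $u\in S$ such that $(u,v-u)\ge0$ for all $v\in S$;
\item[\rm(c)] under \textup{(H2)}, $(G^{u^\dagger},v-u^\dagger)\ge0$ for all $v\in\U$; under \textup{(H2)} and \textup{(H3)}, also $u^\eps_t=\Proj_{K_t}[-\eps^{-1}G_t^{u^\eps}]$ a.e.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: A common height.}
In both cases $J^*$ is finite; in the bounded case this follows from \eqref{eq:lower}. On $\U$ define
\[
F_\eps(u)=\|u\|^2+\frac2\eps\bigl(J(u)-J^*\bigr),\qquad
\mu_\eps=\min_\U F_\eps=F_\eps(u^\eps),\qquad \mu=\sup_{\eps>0}\mu_\eps .
\]
Since $J\ge J^*$ on $\U$, the functions $F_\eps$ increase as $\eps\downarrow0$, and so $\mu_\eps\uparrow\mu$. Since $F_\eps(v)=\|v\|^2$ on $S$,
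\begin{equation}\label{eq:chain}
\|u^\eps\|^2\le\mu_\eps\le\mu\le\|v\|^2\qquad\text{for all }v\in S .
\end{equation}
Thus $\mu<\infty$ if $S\neq\varnothing$. If $\U$ is bounded, then $\mu\le\sup_\U\|u\|^2<\infty$, because $\inf_\U(J-J^*)=0$.

\smallskip
\emph{Step 2: The nested sets.}
The closed sets $A_\eps=\{u\in\U:F_\eps(u)\le\mu\}$ decrease as $\eps\downarrow0$, and $u^\eps\in A_\eps$. By \eqref{eq:diam}, $\diam A_\eps\le2\sqrt{\mu-\mu_\eps}\to0$. Cantor's theorem gives exactly one common point $u^\dagger$, and
\[
\|u^\eps-u^\dagger\|\le\diam A_\eps\longrightarrow0 .
\]
A control $u\in\U$ satisfies $F_\eps(u)\le\mu$ for every $\eps>0$ exactly when $J(u)=J^*$ and $\|u\|^2\le\mu$. Hence
\[
\{u^\dagger\}=\{u\in S:\|u\|^2\le\mu\}.
\]
So $u^\dagger\in S$, and every other point of $S$ has strictly larger norm.

\smallskip
\emph{Step 3: The remaining assertions.}
The set $S=\U\cap\{J\le J^*\}$ is closed and convex by Lemma~\ref{lem:cost}. The chain \eqref{eq:chain} gives (a), and also
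\[
0\le J(u^\eps)-J^*=\frac\eps2\bigl(\mu_\eps-\|u^\eps\|^2\bigr)\le\frac\eps2\bigl(\|u^\dagger\|^2-\|u^\eps\|^2\bigr)=o(\eps).
\]
Part (b) is \eqref{eq:proj} with $C=S$ and $a=0$. Part (c) is Proposition~\ref{prop:mp}, applied to $u^\dagger$ with $\eps=0$, and to $u^\eps$ with $\tau=1/\eps$.
\end{proof}

\begin{remark}
The natural height for the sublevel sets would be $\min_S\|v\|^2$. One would then have to show that $\mu_\eps$ tends to this number, which is the difficult point of the theorem. With the height $\mu=\sup\mu_\eps$, the convergence $\mu_\eps\to\mu$ is automatic, and the equality $\mu=\min_S\|v\|^2$ is a consequence of Step~2. The argument relies on the presence of a cost functional. Unlike the method of Minty and Halpern, it does not treat general monotone operators.
\end{remark}

\subsection{Multiple accounts}

Suppose, as in \cite[Section 4.3]{ZL}, that the control is an $n\times m$ matrix. Its $i$th row drives a wealth $X^i$ through \eqref{eq:wealth}, and the cost is the sum of the $n$ mean-variance costs. This cost is continuous and convex and has a lower bound of the form \eqref{eq:lower}. Under (H2), adding the $n$ expansions \eqref{eq:expansion} gives an expansion of the same form, with gradient $YB^\top+Z\sigma^\top$, where $Y_t\in\R^n$ and $Z_t\in\R^{n\times d}$ collect the $n$ adjoint pairs. Propositions~\ref{prop:mp} and \ref{prop:fbsde} and Theorem~\ref{thm:main} therefore hold with the same proofs, using the Frobenius inner product. The constraint may couple the accounts.

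\section{Two redundant risky assets}\label{sec:example}

We recover the limit portfolio in the example of \cite[Section 5]{ZL}. Assume (H2), and take $m=2$, $d=1$, $r=0$, $\U=\Htwo(\R^2)$, $B=(b,b)^\top$ and $\sigma=(s,s)^\top$, with constants $b,s>0$. Put
\[
\theta=\frac bs,\qquad\rho_t=e^{-\theta W_t-\theta^2t/2},\qquad
u^*_{1,t}=u^*_{2,t}=\frac{\theta}{2\lambda s}\,e^{\theta^2(T-t)}\rho_t .
\]
It\^o's formula gives $X^{u^*}_t=x_0+\lambda^{-1}(e^{\theta^2T}-e^{\theta^2(T-t)}\rho_t)$. The adjoint pair is therefore $(-\rho,\theta\rho)$, and $G^{u^*}=0$. By \eqref{eq:expansion}, $u^*\in S$, so Theorem~\ref{thm:main} applies. The optimizer is not unique, since $u^*+(a,-a)\in S$ for all $a\in\Htwo(\R)$.

Exchanging the assets preserves both $J$ and the norm. By uniqueness, each of $u^\eps$ and $u^\dagger$ has equal components. Let $q=u^\dagger-u^*$ and $z=s(q_1+q_2)$. By \eqref{eq:expansion}, $\Var(\cL q)=0$. Thus $\eta=X^{u^\dagger}-X^{u^*}$ solves $d\eta_t=\theta z_t\,dt+z_t\,dW_t$ with a constant terminal value. A BSDE with Lipschitz driver and square-integrable data has a unique solution in $\Stwo\times\Htwo$ \cite{PP}, so $\eta$ is constant and $z=0$. Since $q_1=q_2$, we get $q=0$. Hence $u^\eps\to u^*$ in $\Htwo(\R^2)$.

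\section{Conclusion}\label{sec:conclusion}

For bounded coefficients and a closed convex control set that is bounded or contains an optimizer, minimum-norm selection follows from the parallelogram law and completeness, applied to one nested family of sublevel sets. The market enters this argument only through the continuity, convexity and lower bound of the cost. Under a Brownian filtration and pointwise constraints, one duality identity then supplies the optimality system and its unique solvability for every $\eps>0$.

\section{Appendix}

\begin{lemma}[Cantor]\label{lem:cantor}
Let $(A_\delta)_{\delta>0}$ be nonempty closed subsets of a complete metric space. Suppose that $A_\delta\subset A_{\delta'}$ for $\delta\le\delta'$ and that $\diam A_\delta\to0$ as $\delta\downarrow0$. Then the sets have exactly one common point.
\end{lemma}

\begin{proof}
Points $x_k\in A_{1/k}$ form a Cauchy sequence, and its limit lies in every $A_\delta$. Two common points are at distance at most $\inf_\delta\diam A_\delta=0$.
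\end{proof}

\begin{lemma}\label{lem:first}
Let $C$ be a convex subset of a real Hilbert space and let $u\in C$. Suppose that $\Phi(u+q)=\Phi(u)+(g,q)+Q(q)$ for all $q$, where $Q$ is a nonnegative quadratic form. Then $u$ minimizes $\Phi$ over $C$ if and only if $(g,v-u)\ge0$ for all $v\in C$.
\end{lemma}

\begin{proof}
For $v\in C$ and $0<s\le1$,
\[
s^{-1}\bigl[\Phi(u+s(v-u))-\Phi(u)\bigr]=(g,v-u)+s\,Q(v-u).
\]
Let $s\downarrow0$ for necessity, and take $s=1$ for sufficiency.
\end{proof}

For $C$ nonempty, closed and convex and $p\in C$, the choice $\Phi=\frac12\|\cdot-a\|^2$ gives
\begin{equation}\label{eq:proj}
p=\Proj_C(a)\iff(p-a,v-p)\ge0\ \text{ for all }v\in C .
\end{equation}
Expanding $\|(v-p)+(p-a)\|^2$ then gives
\begin{equation}\label{eq:closer}
\|v-\Proj_C(a)\|\le\|v-a\|\qquad\text{for all }v\in C .
\end{equation}

\end{document}
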